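# Every Hypothesis Class Is Close to One That Gradient Descent Learns Under All Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any class of Boolean functions with short descriptions, including the class of all circuits of a given polynomial size, can be changed on a $\delta$ fraction of inputs so that gradient descent learns it to arbitrarily small error under every input distribution. The cost is polynomial in $1/\delta$, gradients are needed only to inverse-polynomial accuracy, and the stepsize may be arbitrarily small. As a consequence, gradient descent can succeed under all input distributions while no kernel of subexponential size has an edge much above $\delta$ under the uniform distribution, even a kernel designed for that distribution. For a non-explicit class of this kind, reaching 51% accuracy on uniform inputs from $\{0,1\}^n$ requires $\Omega(2^n)$ features.

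## 1 Introduction

Malach, Kamath, Abbe and Srebro (2021) asked how well a kernel must perform on a problem that gradient descent solves. They measured performance by the *edge*, the improvement in square loss over predicting zero. They proved that when approximate gradient descent succeeds, a tangent kernel built from the input distribution has an inverse-polynomial edge. They also gave examples showing that no more can be guaranteed, and that a kernel chosen without the input distribution may have almost no edge.

In these examples the input distribution cooperates with the learner. It either biases the bits of a parity or spells out the parity's support. Without this help, the targets are hard for approximate gradient descent too. It is therefore natural to suspect that a learner which succeeds under *every* input distribution can only be learning something close to a linear model. Karchmer and Malach (2025) argued for this view, and Feldman, Kamath and Srebro (2026) posed versions of it as open problems.

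Recent counterexamples show that such a class need not be representable by one small feature map (Patel, 2026; Mausberg, 2026; Barzilai, 2026; Chen, Liang and Wang, 2026). The comparison of Malach et al. is more demanding, because their kernel knows the input distribution and only has to beat guessing. This leads to our question:

> *If gradient descent learns a class under every input distribution, must the class be even roughly approximable by a kernel tailored to one given distribution? Does such learnability restrict at all what the class looks like on typical inputs?*

**Our Contributions.** Up to an inverse-polynomial fraction of inputs, the only restriction is that targets have short descriptions.

In Theorem 1 of Section 3 we start from an arbitrary family of at most $2^s$ functions on $\{0,1\}^n$ and change a $\delta$ fraction of their labels. Gradient descent learns the resulting class under every input distribution, to any error $\varepsilon$, at cost $\mathrm{poly}(n,s,1/\delta,1/\varepsilon)$. The class does not depend on the distribution or on $\varepsilon$. If the family is efficiently computable, the model is a polynomial-size neural network.

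For one known distribution this would be easy, since one could write the name of the target into the labels of a small reserved region. An arbitrary distribution can avoid that region. We arrange that avoiding the changed labels also reveals the name, unless the distribution is so concentrated that its positive examples can be memorized.

Section 4 shows that polynomial dependence on $1/\delta$ is necessary. Section 5 applies Theorem 1 to parities and to random functions, with the consequences shown in Table 1.

| Gradient descent succeeds | Kernel chosen for the input distribution | Kernel independent of the input distribution |
|---|---|---|
| on some learning problem (Malach et al.) | edge is at least inverse-polynomial, and can be that small | edge can be $2^{-\Omega(n)}$ |
| under every input distribution (this paper) | edge can be $\delta+2^{-\Omega(n)}$ on uniform inputs, for any $\delta=1/\mathrm{poly}(n)$ | edge can be $2^{-\Omega(n)}$, for the same class |

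*Table 1: What success of gradient descent implies about kernels. The second row holds for the square loss (Separation 1) and for classification error (Separation 2).*

## 2 Differentiable Learning, Kernels and Edges

Let $\mathcal X=\{0,1\}^n$, and let $U$ be the uniform distribution on $\mathcal X$. Inner products and norms of functions on $\mathcal X$ are taken in $L_2(U)$. For $h:\mathcal X\to\{\pm1\}$, we write $(\mathcal D_{\mathcal X},h)$ for the source distribution with $x\sim\mathcal D_{\mathcal X}$ and $y=h(x)$. It is *realized* by a class $\mathcal H$ if $h\in\mathcal H$.

The square loss is $\mathcal L_{\mathcal D}(f)=\frac12\mathbb E(f(x)-y)^2$. The edge of a set $\mathcal F$ of predictors is
$$\mathrm{edge}_{\mathcal D}(\mathcal F)=\tfrac12-\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f).$$

**Differentiable Learning.** We use the definitions of Malach et al. A *differentiable model* $f_\theta(x)$ has parameters $\theta\in\mathbb R^p$ and scale $C_f^2=\sup_{\theta,x}(\|\nabla_\theta f_\theta(x)\|^2+f_\theta(x)^2)$. The iterates of *$\tau$-approximate gradient descent* are
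$$\theta_{t+1}=\theta_t-\eta\big(\nabla_\theta\mathcal L_{\mathcal D}(f_{\theta_t})+e_t\big),\qquad\|e_t\|_2\le\tau .$$
The method *ensures* loss $\varepsilon$ in $T$ steps if $\mathcal L_{\mathcal D}(f_{\theta_T})\le\varepsilon$ for all admissible errors $e_t$. An initialization is *unbiased* if $f_{\theta_0}\equiv0$.

We also use their activation $\sigma$. It equals $0$ for $z\le0$, equals $2z^2$ on $[0,\frac12]$, equals $1-2(1-z)^2$ on $[\frac12,1]$, and equals $1$ for $z\ge1$. Its derivative is Lipschitz and satisfies
$$4\sigma(1-\sigma)\le\sigma'\le2. \tag{1}$$
A *$\sigma$-network* is a feed-forward network of linear units and $\sigma$ units in which some weights are trained and the rest are fixed.

**Statistical Queries.** A statistical query of tolerance $\xi$ returns the expectation of a function $\mathcal X\times\{\pm1\}\to[-1,1]$, up to an adversarial error of at most $\xi$ (Kearns, 1998).

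**Kernel Classes.** For $B\ge1$, a *kernel class of size $B$* is either of the following:

- all linear predictors over a feature map of dimension at most $B^2$, with no restriction on the norm;
- the ball $\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\sup_x\|\phi(x)\|\le B\}$, with no restriction on the dimension.

The features need not be efficiently computable. Tangent kernels are a special case.

## 3 Making Any Class Learnable

**Theorem 1.** *Let $\{g_z:z\in\{0,1\}^s\}$ be any family of functions $\mathcal X\to\{\pm1\}$, and let $\delta\in(0,\frac12]$. There are an integer $d=O((n+s)^4/\delta)$ and a class $\mathcal H=\{h_{z,r}:z\in\{0,1\}^s,\ r\in\mathbb Z_d\}$ with the following properties.*

- *[Closeness] For all $z$ and $x$, we have $\Pr_r[h_{z,r}(x)\ne g_z(x)]\le\delta$ for uniform $r$. Hence, under any input distribution, each $g_z$ disagrees with some member of $\mathcal H$ with probability at most $\delta$.*
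- *[Statistical Queries] For every $\varepsilon\in(0,1)$, two rounds with $O(d^2)$ queries of tolerance $\varepsilon/(4d)$ achieve classification error at most $\varepsilon$ on every distribution realized by $\mathcal H$.*
- *[Gradient Descent] For every $\varepsilon\in(0,1)$ there are a differentiable model, initialized at $\theta_0=0$, and positive numbers $\tau,\eta_0,T_0$ with*
$$p,\ C_f,\ 1/\tau,\ 1/\eta_0,\ T_0\ \le\ \mathrm{poly}(n,s,1/\delta,1/\varepsilon).$$
*For every stepsize $0<\eta\le\eta_0$, $\tau$-approximate gradient descent on this model ensures square loss at most $\varepsilon$ in $\lceil T_0/\eta\rceil$ steps on every distribution realized by $\mathcal H$.*

*If $(z,x)\mapsto g_z(x)$ has a Boolean circuit of size $L$, then the members of $\mathcal H$ and the query algorithm have circuits of size $\mathrm{poly}(n,s,L,1/\delta,1/\varepsilon)$, and the model is a $\sigma$-network of such size.*

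By Sauer's lemma, every class of polynomial VC dimension on $\mathcal X$ can be indexed with $s=\mathrm{poly}(n)$. Taking $g$ to be a universal circuit gives the following.

**Corollary 1.** *For all $n,L,\delta$ there is a single class $\mathcal H$ such that, under every input distribution, every circuit of size $L$ is within $\delta$ of a member of $\mathcal H$. Gradient descent on a $\sigma$-network learns $\mathcal H$ to loss $\varepsilon$ under every input distribution, with size, number of steps and inverse accuracy $\mathrm{poly}(n,L,1/\delta,1/\varepsilon)$.*

This does not make circuits learnable. The examples must be labeled by a member of $\mathcal H$, and the learner measures statistics to accuracy finer than $\delta$.

**The Learning Problem.** We encode both inputs and names of targets as small subsets of $\mathbb Z_d$. Put $N=\max(n,s)$ and $k=N+2$, and let $d$ be the least power of two with $d\ge(Nk)^2/\delta$.

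**Claim 1.** *There is a map $E$ from nonempty binary strings of length at most $N$ to subsets of $\mathbb Z_d$ of size at most $Nk$, with the following property. For every $S\subseteq\mathbb Z_d$ with $|S|\le d/2$ and every $1\le\ell\le N$, the set*
$$\mathrm{List}_\ell(S)=\{w\in\{0,1\}^\ell:E(w)\subseteq S\}$$
*has fewer than $2d$ elements. Given a fixed seed of $\mathrm{poly}(d)$ bits, both $E$ and these lists are computable in time $\mathrm{poly}(d)$.*

*Proof.* For strings $w$ and indices $i\in[k]$, let the values $\Gamma(w,i)\in\mathbb Z_d$ be uniform and $2dk$-wise independent. To obtain them, evaluate a random polynomial of degree less than $2dk$ at distinct points of a binary field of size $2^{O(N+\log d)}$, and keep $\log_2d$ bits of each value. The coefficients form the seed. Write $\Gamma(w)=\{\Gamma(w,i):i\in[k]\}$.

Fix a set $S$ with $|S|\le d/2$ and fix $2d$ distinct strings. The probability that all of them satisfy $\Gamma(w)\subseteq S$ is at most $2^{-2dk}$. A union bound over $S$ and the strings gives
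$$2^d\cdot2^{2d(N+1)}\cdot2^{-2dk}=2^{-d}.$$
Fix a seed for which none of these events occurs. Let $E(w)$ be the union of $\Gamma(w')$ over the nonempty prefixes $w'$ of $w$, including $w$ itself. Both size bounds follow.

Every string in $\mathrm{List}_{\ell+1}(S)$ extends a string in $\mathrm{List}_\ell(S)$. The lists can therefore be built one bit at a time, testing fewer than $4d$ strings at each length. ∎

Now define
$$h_{z,r}(x)=\begin{cases}g_z(x)&\text{if }E(x)\cap(E(z)+r)=\emptyset,\\-1&\text{otherwise.}\end{cases} \tag{2}$$
For fixed $x$ and $z$, the two sets meet for at most $|E(x)||E(z)|\le\delta d$ shifts $r$. This proves the closeness assertion.

**Two rounds of queries.** Let $\mathcal D$ be labeled by $h_{z,r}$, and put
$$\pi_i=\Pr_{\mathcal D}[y=1,\ i\in E(x)],\qquad i\in\mathbb Z_d .$$
By (2), $\pi_i=0$ for all $i\in E(z)+r$, whatever the input distribution. Estimate each $\pi_i$ with tolerance $\xi=\varepsilon/(4d)$, and let $S$ contain the indices whose estimates exceed $\xi$. Then $S$ is disjoint from $E(z)+r$, and $\pi_i\le2\xi$ outside $S$. One of $S$ and its complement is small, so Claim 1 yields a short list of inputs or a short list of targets.

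*If $|S|\le d/2$,* the positive examples outside $\mathrm{List}_n(S)$ have mass at most $\sum_{i\notin S}\pi_i\le\varepsilon/2$. Predict $-1$ outside this list. For each listed input $x'$, query $\mathbb E[y\,\mathbf 1\{x=x'\}]$ and predict the sign of the answer. This can be wrong only if $x'$ has mass at most $\xi$, which adds error at most $2d\xi=\varepsilon/2$.

*If $|S|>d/2$,* the target belongs to
$$\mathcal H(S)=\{h_{z',r'}:r'\in\mathbb Z_d,\ z'\in\mathrm{List}_s((\mathbb Z_d\setminus S)-r')\},$$
which has fewer than $2d^2$ members. Query the correlation of each member with $y$, and output the best. Its correlation is at least $1-2\xi$, so its error is at most $\xi$.

This proves the statistical query assertion.

**The differentiable model.** We build a smooth model whose training carries out a version of these two rounds. Using parameters as clocks and registers is an idea from the simulations of Abbe and Sandon (2020) and Abbe et al. (2021). Here the construction must also work for arbitrarily small steps.

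Take disjoint index sets $P$ and $Q$ with $|P|=2d$ and $|Q|=2d^2$, and let $m=|P|+|Q|$. For each $S$, define functions $\psi_l(S,\cdot):\mathcal X\to\{0,1\}$, $l\in P\cup Q$, as follows.

- If $|S|\le d/2$, the slots in $P$ hold the indicators of the distinct points of $\mathrm{List}_n(S)$.
- If $|S|>d/2$, the slots in $Q$ hold the functions $(1+h)/2$ for $h\in\mathcal H(S)$.
- Every remaining slot holds the zero function.

For a vector of scores $v\in\mathbb R^m$, define selection weights
$$w_l(v)=\sigma(v_l)\quad(l\in P),\qquad w_l(v)=\sigma\Big(1-\sum_{l'\in Q}\sigma(v_{l'}-v_l)\Big)\quad(l\in Q).$$
The next claim, proved in Appendix A.1, says that scores known up to a common scale suffice.

**Claim 2.** *Let $\mathcal D$ be labeled by $h_{z,r}$, and let $\alpha\in(0,1]$ and $\beta,\mu>0$. Suppose that $S$ is disjoint from $E(z)+r$, that $\pi_i\le\beta$ outside $S$, and that*
$$\big|v_l-\mu\,\mathbb E[(1+y-\alpha)\psi_l(S,x)]\big|\le1\quad\text{for all }l.$$
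*Then $2\sigma\big(\sum_lw_l(v)\psi_l(S,x)\big)-1=y$, except with probability at most $d\beta+3m/(\alpha\mu)$.*

The model has a clock $c\in\mathbb R$, a register $u\in\mathbb R^d$ for the first round, and registers $v_1,\dots,v_J\in\mathbb R^m$ for the second. Thresholding $u$ is discontinuous, so we average over $J$ thresholds and switch off any threshold that is close to a coordinate of $u$:
$$S_j(u)=\{i:u_i>6j\},\qquad \gamma_j(u)=\sigma\Big(1-\sum_i\big[\sigma(u_i-6j+2)-\sigma(u_i-6j-1)\big]\Big).$$
Thus $\gamma_j(u)=0$ if some $|u_i-6j|\le1$, and $\gamma_j(u)=1$ if all $|u_i-6j|\ge2$. The features and the readout are
$$\Psi_{j,l}(u,x)=\gamma_j(u)\,\psi_l(S_j(u),x),\qquad F(u,v,x)=\frac1J\sum_{j=1}^J\Big[2\sigma\Big(\sum_lw_l(v_j)\Psi_{j,l}(u,x)\Big)-1\Big].$$

Let $\iota$ be a differentiable clipping function with $\iota(z)=z$ on $[-R,R]$ and $|\iota|\le R+1$. Put $\varphi_i(x)=\mathbf 1\{i\in E(x)\}$ and
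$$a(c)=\sigma(c)-\sigma(c-2),\qquad b(c)=-1+\lambda\iota(c)+\alpha\sigma(c-3),\qquad G(c)=\sigma\Big(\frac{c-7}{\omega}\Big).$$
The window $a$ is supported on $[0,3]$ and equals $1$ on $[1,2]$. The model is
$$\begin{aligned}f_\theta(x)={}&(1-G(c))\,b(c)+G(c)\,F(u,v,x)\\&+\kappa_1a(c)\sum_i\iota(u_i)\varphi_i(x)+\kappa_2a(c-4)\sum_{j,l}\iota(v_{j,l})\Psi_{j,l}(u,x).\end{aligned} \tag{3}$$
Its trained parameters are $\theta=(c,\hat u,\hat v)$, where $u=\sqrt{\nu/\kappa_1}\,\hat u$ and $v=\sqrt{\nu/\kappa_2}\,\hat v$. The constants and the function $\iota$ are specified in Appendix A.2.

The model starts at $f_{\theta_0}\equiv-1$. As in the leaky-parity example of Malach et al., only positive examples then have a residual. The residual drives the clock forward, and training passes through three stages.

1. While $c\in[0,3]$, the register $u$ accumulates a multiple of $\pi$.
2. While $c\in[4,7]$, the output is close to $-1+\alpha$, and $v$ accumulates the scores of Claim 2.
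3. Once $c>7$, the gate $G$ hands the output over to $F$.

**Claim 3.** *The number of parameters of (3), its scale $C_f$, and the Lipschitz constant of $\theta\mapsto\nabla_\theta f_\theta(x)$ are $\mathrm{poly}(d/\varepsilon)$. If $g$ has a circuit of size $L$, then (3) is a $\sigma$-network of size $\mathrm{poly}(L,d/\varepsilon)$.*

**Claim 4.** *There are $\tau,\eta_0,T_0$ with $1/\tau,1/\eta_0,T_0\le\mathrm{poly}(d/\varepsilon)$ such that, for all $0<\eta\le\eta_0$, $\tau$-approximate gradient descent on (3) from $\theta_0=0$ ensures loss at most $\varepsilon$ in $\lceil T_0/\eta\rceil$ steps on every distribution realized by $\mathcal H$.*

These claims are proved in Appendices A.2 and A.3. They complete the proof of Theorem 1.

## 4 The Dependence on $\delta$ Is Necessary

The tolerance in Theorem 1 is linear in $\delta$. No construction can improve this dependence. Write $\chi_a(x)=(-1)^{a\cdot x}$ for $a\in\mathbb F_2^n$.

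**Theorem 2.** *Let $\delta\le1/100$. For each $a$, let $h_a$ be a Boolean function with $\Pr_U[h_a\ne\chi_a]\le\delta$. Suppose $\tau$-approximate gradient descent on some model, from some initialization, ensures loss at most $1/4$ in $T$ steps on every $(U,h_a)$. Then $\tau<3\delta C_f$ or $T\ge\delta^2(2^n-4)$.*

*The same holds, with $C_f=1$, for a deterministic algorithm that reaches classification error $1/8$ using $T$ statistical queries of tolerance $\tau$.*

*Proof.* Assume $\tau\ge3\delta C_f$. As in Theorem 2 of Malach et al., let $\tilde\theta_t$ be the exact iterates obtained when every label is replaced by zero. By Parseval's identity,
$$\sum_a\big\|\mathbb E_U[\chi_a\nabla f_{\tilde\theta_t}]\big\|^2\le C_f^2.$$
So for all but at most $T/\delta^2$ indices $a$, this norm is at most $\delta C_f$ at every $t<T$. For those $a$ we have $\|\mathbb E_U[h_a\nabla f_{\tilde\theta_t}]\|\le3\delta C_f$, and hence $(\tilde\theta_t)$ is an admissible trajectory on $(U,h_a)$.

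Let $e$ be the unit vector in the direction of $f_{\tilde\theta_T}$. Loss at most $1/4$ forces $|\langle h_a,e\rangle|\ge1/\sqrt2$, and so $|\langle\chi_a,e\rangle|\ge1/\sqrt2-2\sqrt\delta>1/2$. This holds for at most four indices. Therefore $2^n\le T/\delta^2+4$.

For statistical queries, write each query as $q_0(x)+yq_1(x)$ with $|q_1|\le1$, answer it by $\mathbb E_Uq_0$, and repeat the argument. ∎

## 5 Almost No Edge with Any Kernel

**The Learning Problem.** Take $s=n$. For each $z$, choose by averaging a shift $r_z$ such that
$$A_z=\{x:E(x)\cap(E(z)+r_z)=\emptyset\}$$
satisfies $U(A_z)\ge1-\delta$. These sets do not depend on the family $g$. Write $h_z=h_{z,r_z}$, let $U_z$ be uniform on $A_z$, and put
$$\mathcal D_z=\big((1-\zeta)U_z+\zeta U,\ h_z\big),\qquad\zeta=2^{-n/4}.$$
Below, $z$ is uniform. We first let $g$ range over the parities. The proof is in Appendix B.1.

**Claim 5.** *There is an invertible matrix $W$ over $\mathbb F_2$ such that, for $g_z=\chi_{Wz}$, every kernel class $\mathcal F$ of size $B$ satisfies*
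$$\mathbb E_z\,\mathrm{edge}_{(U,h_z)}(\mathcal F)\le\delta+2B\,2^{-n/4},\qquad\mathbb E_z\,\mathrm{edge}_{\mathcal D_z}(\mathcal F)\le7B\,2^{-n/4}.$$
*Moreover, every model with an unbiased initialization $\theta_0$ satisfies $\mathbb E_z\|\nabla_\theta\mathcal L_{\mathcal D_z}(f_{\theta_0})\|\le4C_f2^{-n/4}$.*

**Separation 1.** *For any $\delta_n=1/\mathrm{poly}(n)$ there are classes $\mathcal H_n$ of polynomial-size circuits such that, for the square loss:*

- *[Gradient Descent] For every $\varepsilon$, approximate gradient descent on a $\sigma$-network learns $\mathcal H_n$ to loss $\varepsilon$ under every input distribution, with size, number of steps and $C_f/\tau$ all $\mathrm{poly}(n/\varepsilon)$.*
- *[Distribution-Dependent Kernels] Under the uniform distribution, every randomized kernel class of size $2^{n/8}$ has expected edge at most $\delta_n+2\cdot2^{-n/8}$ on some member of $\mathcal H_n$.*
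- *[Distribution-Independent Kernels] Every randomized kernel class of size $2^{n/8}$ has expected edge at most $7\cdot2^{-n/8}$ on some distribution realized by $\mathcal H_n$.*
- *[Unbiased Initialization] If $\tau/C_f\ge4\cdot2^{-n/4}$, no model with an unbiased initialization ensures loss below $\frac12$ on all realized distributions, in any number of steps.*

*Proof.* Apply Theorem 1 to the family of Claim 5. The bounds of the claim hold for each kernel on average over $z$, so they also hold in expectation over a random kernel. For the last item, some $\mathcal D_z$ has gradient of norm at most $\tau$ at $\theta_0$, and the errors $e_t$ can cancel it at every step. ∎

A small edge in square loss does not exclude a good linear classifier. The next claim, proved in Appendix B.2, treats classification directly. We set $\mathrm{sign}(0)=1$.

**Claim 6.** *There is a family $\{g_z:z\in\{0,1\}^n\}$ such that, for every $1\le D\le2^{n-1}$ and every $\phi:\mathcal X\to\mathbb R^D$,*
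$$\mathbb E_z\min_w\Pr_{x\sim U_z}\big[\mathrm{sign}\langle w,\phi(x)\rangle\ne h_z(x)\big]\ \ge\ \frac12-2\sqrt{q\ln(8e/q)},\qquad q=D/2^n .$$
*With $U$ in place of $U_z$, the same bound holds with $\frac{1-\delta}2$ in place of $\frac12$.*

**Separation 2.** *For any $\delta_n=1/\mathrm{poly}(n)$ with $\delta_n\le1/100$ there are classes $\mathcal H_n$ such that:*

- *[Gradient Descent] For every $\varepsilon$, approximate gradient descent on a differentiable model learns $\mathcal H_n$ to classification error $\varepsilon$ under every input distribution, with $p$, $T$ and $C_f/\tau$ all $\mathrm{poly}(n/\varepsilon)$.*
- *[Distribution-Dependent Kernels] Under the uniform distribution, for any randomized feature map of dimension $2^{n/2}$, the best linear classifier has expected error at least $\frac12-\delta_n-2^{-\Omega(n)}$ on some member of $\mathcal H_n$. Expected error $0.49$ on all members requires dimension $\Omega(2^n)$.*
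- *[Distribution-Independent Kernels] For any randomized feature map of dimension $2^{n/2}$, the best linear classifier has expected error at least $\frac12-2^{-\Omega(n)}$ on some realized distribution.*

*Proof.* Combine Theorem 1 with Claim 6, noting that the classification error of $\mathrm{sign}\,f$ is at most $2\mathcal L_{\mathcal D}(f)$. ∎

The bound $\Omega(2^n)$ is optimal, since $2^n$ features represent every function. The family in Claim 6 is random, so the model in Separation 2 has few parameters but is not claimed to be a small network.

## 6 Survey of Related Separations

| Result | Learner succeeds under | Kernel may know the input distribution | What small kernels cannot do |
|---|---|---|---|
| Malach et al. (2021), Separation 2 | one chosen distribution | yes | exceed a small inverse-polynomial edge |
| Malach et al. (2021), Separation 4 | distributions that leak the target | no | exceed edge $2^{-\Omega(n)}$ |
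| Allen-Zhu and Li (2019) | every distribution | yes | reach loss about $\sqrt\varepsilon$ when the learner reaches $\varepsilon$ |
| Patel; Barzilai; Chen et al. (2026) | every distribution | no | represent all targets exactly |
| Separations 1 and 2 here | every distribution | yes | exceed a small inverse-polynomial edge |

*Table 2: The closest separations from kernel methods.*

**Discussion.** Patel (2026) separates distribution-free statistical query complexity from exact dimension complexity by a superpolynomial gap. Barzilai (2026) and Chen, Liang and Wang (2026) obtain superpolynomial gaps with randomly initialized ReLU networks, which are much more natural than (3). These lower bounds concern exact representation by one feature map.

Karchmer and Malach (2025) state that polynomially many random features approximate most targets of any class with polynomial statistical query dimension. According to the account in Chen et al., Mausberg (2026) already gives counterexamples to this statement and separations for relaxed notions of dimension, using the incidence matrices of Hatami et al. (2022). Separation 2 shows that the statement fails even when the features are chosen for one known distribution and only weak approximation is required.

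Changing labels along point–line incidences cannot give such a bound. Suppose the changed sets pairwise share at most one point. Under a fixed distribution, remove the $O(1/\varepsilon^2)$ points of mass above $\varepsilon^2/9$. By inclusion–exclusion, only $O(1/\varepsilon)$ of the sets then retain mass above $\varepsilon$, and a kernel can store all these exceptions. In (2), by contrast, the arbitrary labels occupy a $1-\delta$ fraction of the domain.

With precision fine enough to resolve individual examples, stochastic gradient descent can simulate any sample-based learner, including Gaussian elimination (Abbe and Sandon, 2020; Abbe et al., 2021). That mechanism is unavailable to $\tau$-approximate gradient descent. It also requires a class that already has an efficient learner, which Theorem 1 does not.

Several ingredients are classical. The first round is the elimination algorithm for conjunctions (Valiant, 1984; Kearns, 1998). Disjointness of sets of size about $\sqrt d$ was used by Babai, Frankl and Simon (1986). Claim 1 is a list-recoverable disperser, in the spirit of Ta-Shma and Zuckerman (2004). Sherstov (2008) used matrices without large bicliques to separate statistical query dimension from dimension complexity. Claim 6 uses the counting method of Alon, Frankl and Rödl (1985).

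## 7 Conclusion and Discussion

Requiring success under all input distributions does not strengthen the guarantee of Malach et al. beyond an inverse-polynomial edge. More generally, suppose a family with short descriptions is hard to approximate for some type of model, with error exceeding the desired level by $\delta$. Theorem 1 transfers that hardness to a class that gradient descent learns under every distribution.

Malach et al. also noted two limitations of their Separation 4: the problem changes with the target error, and learning takes one large step. In Separation 1 the problem is fixed and every sufficiently small stepsize works.

Our model still depends on $\varepsilon$, and its architecture is engineered. Whether a standard randomly initialized network, trained with approximate gradients, can exhibit Separation 1 remains open. So does a version of Separation 2 for a class of polynomial-size circuits.

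## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? *NeurIPS*, 2019.
- N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- Z. Chen, Y. Liang and X. Wang. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.
- V. Feldman, P. Kamath and N. Srebro. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? *COLT*, 2026.
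- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
- H. Hatami, P. Hatami, W. Pires, R. Tao and R. Zhao. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.
- A. Karchmer and E. Malach. The power of random features and the limits of distribution-free gradient descent. *ICML*, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.
- E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*, 2021.
- Mausberg. Distribution-independent SQ learning does not imply low dimension complexity. Manuscript, 2026.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- A. Sherstov. Communication complexity under product and nonproduct distributions. *CCC*, 2008.
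- A. Ta-Shma and D. Zuckerman. Extractor codes. *IEEE Transactions on Information Theory*, 50, 2004.
- L. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## A Proofs for Gradient Descent

### A.1 Proof of Claim 2

For $\psi:\mathcal X\to\{0,1\}$, write
$$\mathrm{sc}(\psi)=\mathbb E[(1+y-\alpha)\psi]=(2-\alpha)\Pr[\psi=1,y=1]-\alpha\Pr[\psi=1,y=-1].$$

Suppose $|S|\le d/2$. Outside $\mathrm{List}_n(S)$ the prediction is $-1$, and the positive examples there have mass at most $d\beta$. Consider a listed point, in slot $l$, whose mass is at least $2/(\alpha\mu)$. Then $v_l\ge1$ if its label is positive, and $v_l\le0$ if its label is negative. In both cases the prediction equals the label. The other listed points have total mass at most $2m/(\alpha\mu)$.

Suppose $|S|>d/2$. Some slot $l^*\in Q$ holds $\psi_{l^*}=(1+h_{z,r})/2$, and every $\psi$ satisfies
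$$\mathrm{sc}(\psi_{l^*})-\mathrm{sc}(\psi)\ge\alpha\Pr[\psi\ne\psi_{l^*}].$$
If $l\in Q$ has $w_l(v)>0$, then $v_{l^*}-v_l<1$, and therefore $\Pr[\psi_l\ne\psi_{l^*}]\le3/(\alpha\mu)$. Outside a set of mass $3m/(\alpha\mu)$, all these slots agree with $\psi_{l^*}$. A slot maximizing $v_l$ over $Q$ has weight $1$. So outside this set, $\sum_lw_l\psi_l$ is at least $1$ when $y=1$ and equals $0$ when $y=-1$. ∎

### A.2 Constants and proof of Claim 3

Define, in order,
$$\alpha=\frac\varepsilon8,\qquad J=\Big\lceil\frac{16d}\varepsilon\Big\rceil,\qquad\Lambda=\frac{48(dJ+m/\alpha)}\varepsilon,\qquad\bar\mu=\frac{144\Lambda}\alpha,\qquad R=2\bar\mu+8,$$
$$\lambda=\frac1{32\bar\mu},\qquad\nu=8\lambda\Lambda,\qquad T_0=\frac9{\lambda\alpha},\qquad\kappa_1=\frac{\lambda\alpha}{12Jm(R+1)},\qquad\kappa_2=\frac{\kappa_1}{48\bar\mu Jm(R+1)},$$
$$Y=\frac{64m\nu}{\kappa_2},\qquad\omega=\frac\varepsilon{16Y},\qquad\tau=\frac{\sqrt{\kappa_2/\nu}}{8T_0}.$$
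All of these and their reciprocals are at most $\mathrm{poly}(d/\varepsilon)$. We will use
$$2\nu T_0=\bar\mu,\qquad8\lambda\le\alpha,\qquad\kappa_2\le\kappa_1\le\nu,\qquad Y\ge1,\qquad\tau\le\lambda\alpha/2 .$$

As Malach et al. observe, the function $\mathrm{sq}_M(z)=2M^2\big(\sigma(\frac z{2M})+\sigma(-\frac z{2M})\big)$ equals $z^2$ for $|z|\le M$. It is $2M$-Lipschitz. Hence
$$\iota(z)=\tfrac14\big(\mathrm{sq}_{R+1}(z+1)-\mathrm{sq}_{R+1}(z-1)\big)$$
has the stated clipping properties.

*Proof of Claim 3.* There are $1+d+Jm$ parameters. For fixed $x$, the factor $\psi_l(S_j(u),x)$ changes only on the hyperplanes $u_i=6j$, and $\gamma_j$ vanishes in a neighborhood of them. So $\Psi_{j,l}(\cdot,x)$ is locally equal to either $\gamma_j$ or $0$. It inherits the bounds on the gradient of $\gamma_j$ and on the Lipschitz constant of that gradient.

The model is obtained from these features, $\sigma$ and $\iota$ by a constant number of layers of sums, compositions and products of bounded quantities. All numbers of terms and all coefficients are polynomially bounded. The chain rule therefore gives polynomial bounds on $C_f$ and on the Lipschitz constant of $\nabla_\theta f_\theta$. It also gives
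$$|\partial_{u_i}\Psi_{j,l}|\le4,\qquad|\partial_{u_i}F|\le32m,\qquad|\partial_{v_{j,l}}F|\le32m. \tag{4}$$

If $g$ has a small circuit, then by Claim 1 so do $\varphi_i(x)$ and $\psi_l(S,x)$. Implement AND by $\sigma(z+z'-1)$ and NOT by $1-z$, and supply $\sigma(u_i-6j)$ as the $i$-th bit of $S$. All values lie in $[0,1]$, and the bits are exact whenever $\gamma_j(u)>0$. Multiplying by $\gamma_j(u)$ thus computes $\Psi_{j,l}$ exactly for every $u$. Every product in the model has bounded factors, so it is computed exactly from $\mathrm{sq}_M$ for a polynomial $M$. ∎

It follows that $\nabla_\theta\mathcal L_{\mathcal D}(f_\theta)$ is $H_f$-Lipschitz for some $H_f\le\mathrm{poly}(d/\varepsilon)$ independent of $\mathcal D$. Set $\eta_0=\min\{1/H_f,\ 1/(8Y)\}$.

### A.3 Proof of Claim 4

Fix a distribution labeled by $h_{z,r}$, a stepsize $\eta\le\eta_0$, and admissible errors. Let $T=\lceil T_0/\eta\rceil$, so that $T_0\le\eta T\le2T_0$. Write $\mathcal L_t=\mathcal L_{\mathcal D}(f_{\theta_t})$.

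**Step 1: it suffices to reach loss $\varepsilon/2$ once.** Since $\eta\le1/H_f$, smoothness gives
$$\mathcal L_{t+1}\le\mathcal L_t+\tfrac\eta2\big(\|e_t\|^2-\|\nabla_\theta\mathcal L_{\mathcal D}(f_{\theta_t})\|^2\big)\le\mathcal L_t+\tfrac{\eta\tau^2}2 .$$
The total increase over the run is at most $T_0\tau^2\le\varepsilon/2$. We may therefore suppose, for a contradiction, that $\mathcal L_t>\varepsilon/2$ for all $t\le T$. In particular, $\mathbb E[1+y]=\mathcal L_0>4\alpha$.

Let $\rho=y-f_\theta(x)$ be the residual. Apart from the gradient errors, the updates are
$$\Delta c=\eta\,\mathbb E[\rho\,\partial_cf],\qquad\Delta u=\frac{\eta\nu}{\kappa_1}\mathbb E[\rho\nabla_uf],\qquad\Delta v=\frac{\eta\nu}{\kappa_2}\mathbb E[\rho\nabla_vf].$$
The errors change $c$ by at most $\eta\tau$ per step. Over the entire run, they change each coordinate of $u$ and $v$ by at most $2T_0\tau\sqrt{\nu/\kappa_2}=1/4$.

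**Step 2: the clock advances.** Let $c\in[0,7]$, so that $G=G'=0$. Let $\Pi$ denote the second line of (3). At most one of its terms is active, so $|\Pi|\le\lambda\alpha/12$ and $|\partial_c\Pi|\le\lambda\alpha/6$. Hence
$$\big|\rho-(1+y-\alpha\sigma(c-3))\big|\le8\lambda,\qquad|\rho|\le3,\qquad\mathbb E\rho\ge2\alpha. \tag{5}$$
It follows that $\Delta c/\eta$, including its error, is within $\lambda\alpha$ of $b'(c)\,\mathbb E\rho$. Also $\lambda\le b'\le\lambda+2\alpha$, with $b'=\lambda$ outside $(3,4)$. Therefore
$$\eta\lambda\alpha\le\Delta c\le\eta,\qquad\text{and}\qquad\Delta c\le4\eta\lambda\ \text{ if }c\notin(3,4). \tag{6}$$

Let $t_1$ be the first time at which $c>7$. By (6), $t_1\le T$. Define
$$\mu_1=\nu\sum_{t<t_1}\eta\,a(c_t),\qquad\mu_2=\nu\sum_{t<t_1}\eta\,a(c_t-4).$$
By (6), each of the intervals $[1,2]$ and $[5,6]$ contains at least $\frac1{4\eta\lambda}-1\ge\frac1{8\eta\lambda}$ iterates. Thus $\Lambda\le\mu_1,\mu_2\le\bar\mu$.

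**Step 3: the first register.** Put $u^*=2\mu_1\pi$. While $c\le3$ and $|u_i|\le R$, the update is
$$\Delta u_i=\eta\nu\,a(c)\,\mathbb E[\rho\varphi_i].$$
By (5), the expectation is within $8\lambda$ of $2\pi_i$. These deviations add up to at most $8\lambda\bar\mu=1/4$. Inductively, $|u_i|\le2\bar\mu+1\le R$, so the formula remains valid throughout this stage.

While $3<c\le7$, the bound (4) gives $|\partial_{u_i}f|\le4\kappa_2Jm(R+1)$. The resulting displacement of $u_i$ is at most
$$2T_0\cdot\frac\nu{\kappa_1}\cdot12\kappa_2Jm(R+1)=\frac14 .$$
So from the first time $c>3$ through time $t_1$, we have $\|u-u^*\|_\infty\le3/4$. This bound already includes the allowance of $1/4$ for gradient errors over the entire run.

Call $j$ *safe* if $|u_i^*-6j|\ge3$ for all $i$. Each $i$ makes at most one $j$ unsafe. If $j$ is safe and $\|u-u^*\|_\infty\le1$, then
$$\Psi_{j,l}(u,x)=\psi_l(S_j(u^*),x).$$
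Moreover, $S_j(u^*)$ is disjoint from $E(z)+r$, and $\pi_i\le3J/\Lambda$ outside $S_j(u^*)$.

**Step 4: the second register.** While $c\le7$ and $|v_{j,l}|\le R$, the update is
$$\Delta v_{j,l}=\eta\nu\,a(c-4)\,\mathbb E[\rho\Psi_{j,l}].$$
It vanishes for $c\le4$. For $c\ge4$, the residual is within $8\lambda$ of $1+y-\alpha$. As in Step 3, all coordinates stay in $[-R,R]$. For safe $j$, the value of $v_{j,l}$ at time $t_1$ is within $1/2$ of
$$v^*_{j,l}=\mu_2\,\mathbb E\big[(1+y-\alpha)\psi_l(S_j(u^*),x)\big],$$
again including the full allowance for gradient errors.

Call $(u,v)$ *good* if $\|u-u^*\|_\infty\le1$ and $|v_{j,l}-v^*_{j,l}|\le1$ for all safe $j$ and all $l$. A predictor with values in $[-1,1]$ has pointwise loss at most $2$. By convexity of the loss and Claim 2, every good pair therefore satisfies
$$\mathcal L_{\mathcal D}(F(u,v,\cdot))\le\frac{2d}J+2\Big(\frac{3dJ}\Lambda+\frac{3m}{\alpha\Lambda}\Big)\le\frac\varepsilon4. \tag{7}$$

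**Step 5: the gate opens before the registers drift.** We show by induction that, for $t_1\le t\le T$, the pair $(u_t,v_t)$ is good and $c_t>7$. This holds at $t_1$.

Assume it holds through time $t$. Then $f=(1-G)b+GF$. If $c_t\ge7+\omega$, then $f=F$, and (7) contradicts $\mathcal L_t>\varepsilon/2$. So $c_t<7+\omega\le8$. In this range, $b=-1+\alpha+\lambda c$, $|\rho|\le2$, and
$$\partial_cf=\lambda(1-G)+G'(F-b).$$
We bound the contribution of each term. Since $\mathbb E[y-b]\ge2\alpha$ and $\mathbb E[y-F]\ge-2$,
$$(1-G)\,\mathbb E\rho\ \ge\ 2\alpha(1-G)^2-2G\ \ge\ 2\alpha-3G.$$
By convexity and (7),
$$(1-G)\,\mathbb E[\rho(F-b)]=\mathbb E[\rho(F-f)]\ \ge\ \mathcal L_{\mathcal D}(f)-\mathcal L_{\mathcal D}(F)\ \ge\ \varepsilon/4 .$$
By (1), $G'\ge4G(1-G)/\omega$, so $G'\,\mathbb E[\rho(F-b)]\ge\varepsilon G/\omega$. Using $3\lambda\le\varepsilon/(2\omega)$ and $\tau\le\lambda\alpha$, we obtain, for $t<T$,
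$$c_{t+1}-c_t\ \ge\ \eta\Big(\lambda\alpha+\frac{\varepsilon\,G(c_t)}{2\omega}\Big). \tag{8}$$

The same inequality holds at each earlier time from $t_1$ on. Sum it over those earlier times, and bound the term at time $t$ by $\eta$:
$$\sum_{t'=t_1}^t\eta\,G(c_{t'})\ \le\ \frac{2\omega}\varepsilon(c_t-c_{t_1})+\eta\ \le\ \frac{2\omega^2}\varepsilon+\eta\ \le\ \frac1{4Y}.$$
By (4), the exact gradient at time $t'$ moves each register coordinate by at most $Y\eta\,G(c_{t'})$. The total additional displacement is thus at most $1/4$. With Steps 3 and 4, this shows that $(u_{t+1},v_{t+1})$ is good, and the induction is complete.

In particular, $c_T<8$. But (6) and (8) give $c_T\ge\eta T\lambda\alpha\ge9$, a contradiction. ∎

## B Lower Bounds for Kernels

### B.1 Proof of Claim 5

Put $\tilde g_z=g_z\mathbf 1_{A_z}$, so that $h_z=\tilde g_z-\mathbf 1_{\mathcal X\setminus A_z}$. Recall that $U(A_z)\ge1-\delta\ge\frac12$.

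Choose $W$ uniformly among invertible matrices. For $z\ne z'$, the inner product $\langle\tilde g_z,\tilde g_{z'}\rangle$ is the Fourier coefficient of $\mathbf 1_{A_z\cap A_{z'}}$ at $W(z+z')$, which is a uniform nonzero vector. By Parseval's identity, its expected square is at most $1/(2^n-1)$. We can therefore fix $W$ with
$$\sum_{z,z'}\langle\tilde g_z,\tilde g_{z'}\rangle^2\le2^{n+1}.$$
The operator $\mathbb E_z[\tilde g_z\otimes\tilde g_z]$ then has Hilbert–Schmidt norm at most $\sqrt2\,\zeta^2$. So every operator $K$ on $L_2(U)$ satisfies
$$\mathbb E_z\langle\tilde g_z,K\tilde g_z\rangle\le\sqrt2\,\zeta^2\|K\|_{\mathrm{HS}}. \tag{9}$$

**Bounded dimension.** Let $\mathcal F$ be a linear space of dimension at most $B^2$. Let $a_z$ be the norm of the projection of $\tilde g_z$ onto it. Applying (9) to the projection gives $\mathbb E_za_z^2\le\sqrt2B\zeta^2$.

The projection of $h_z$ has norm at most $a_z+\sqrt\delta$. The edge on $(U,h_z)$ is half the square of that norm, and so is at most $a_z^2+\delta$. This proves the first bound.

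For the second, expand the square on each component of $\mathcal D_z$ and drop the quadratic term on $U_z$. For $f\in\mathcal F$,
$$\tfrac12-\mathcal L_{\mathcal D_z}(f)\ \le\ (2a_z+\zeta)\|f\|-\tfrac\zeta2\|f\|^2\ \le\ \frac{(2a_z+\zeta)^2}{2\zeta}\ \le\ \frac{4a_z^2}\zeta+\zeta .$$
The average over $z$ is at most $(4\sqrt2B+1)\zeta\le7B\zeta$.

**Bounded norm.** Normalize so that $\sup_x\|\phi(x)\|\le1$ and $\|w\|\le B$. Put $b_z=\|\mathbb E_U[\tilde g_z\phi]\|$. The integral operator of the kernel has Hilbert–Schmidt norm at most $1$, so (9) gives
$$\mathbb E_zb_z\le2^{1/4}\zeta. \tag{10}$$
Every $f\in\mathcal F$ has $|\langle f,\tilde g_z\rangle|\le Bb_z$. Keeping only the loss on $A_z$ in the first case, and only the loss on the component $U_z$ in the second, we get
$$\mathcal L_{(U,h_z)}(f)\ge\tfrac{1-\delta}2-Bb_z,\qquad\mathcal L_{\mathcal D_z}(f)\ge\tfrac{1-\zeta}2-2Bb_z .$$
Both bounds now follow from (10).

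**Unbiased initialization.** Apply (10) to $\phi=\nabla_\theta f_{\theta_0}/C_f$. The gradient of the loss at $\theta_0$ is $-C_f\,\mathbb E_{\mathcal D_z}[y\phi]$, whose norm is at most $C_f(2b_z+\zeta)$. The average over $z$ is at most $4C_f\zeta$. ∎

### B.2 Proof of Claim 6

We use Warren's bound (1968) in the form given by Goldberg and Jerrum (1995): if $M\ge V$, then $M$ real polynomials of degree at most $\Delta$ in $V$ variables realize at most $(8e\Delta M/V)^V$ patterns in $\{-,0,+\}^M$.

Fix $D$ and put $\ell=\ln(8e/q)$. The $4^n$ numbers $\langle w_z,\phi(x)\rangle$ are quadratic polynomials in $2D2^n$ variables. Hence there are at most $\exp(2q\ell\,4^n)$ matrices of the form $\Sigma(z,x)=\mathrm{sign}\langle w_z,\phi(x)\rangle$.

Choose the values $g_z(x)$ to be independent uniform signs. For a fixed $\Sigma$, the correlation
$$X_\Sigma=\mathbb E_z\,\mathbb E_{x\sim U_z}[\Sigma(z,x)g_z(x)]$$
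is a weighted sum of independent signs. Its squared weights add up to $\sum_z1/(4^n|A_z|)\le2/4^n$. Hoeffding's inequality gives
$$\Pr\big[X_\Sigma\ge4\sqrt{q\ell}\,\big]\le\exp(-4q\ell\,4^n).$$
A union bound over $\Sigma$ and $D$ gives failure probability at most
$$\sum_{D=1}^{2^{n-1}}\exp(-2D2^n\ell)\le\sum_{D\ge1}e^{-4D}<1.$$
Fix a family for which no failure occurs.

Since $h_z=g_z$ on $A_z$, the average error of $\Sigma$ under the distributions $U_z$ is $(1-X_\Sigma)/2\ge\frac12-2\sqrt{q\ell}$. This applies in particular when each $w_z$ is optimal. Finally, the error of any classifier under $U$ is at least $1-\delta$ times its error under $U_z$, which gives the second statement. ∎
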